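# On the Remaining Factor $p_1^{\rho-1}$ in Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a hash family makes near points collide with probability at least $p_1$ and far points with probability at most $p_2$, and let $\rho=\frac{\log 1/p_1}{\log 1/p_2}$. Ahle (2020) derived from any such family a near neighbour data structure with query time $O(n^\rho p_1^{\rho-1}\log n)$ and space $O(n^{1+\rho}p_1^{\rho-1})$. We strengthen this theorem and determine, up to a small gap, when the factor $p_1^{\rho-1}$ can be removed.

For $\rho$ bounded away from 1, we obtain query time $O(n^\rho p_1^{\rho-1})$ with only $O(1)$ distance computations. For Jaccard similarity with polynomially small thresholds, this is a polynomial saving in running time. Whenever $p_1^{\rho-1}\ge\log^2 n$, the space also drops by a factor $\log n/\log\log n$.

If $\log\frac1{p_1}\log\frac1{p_2}=o(\log n)$, we reach query time $O(n^\rho)$ with space $n^{1+\rho+o(1)}$. If this product is $\omega(\log n\log\log n)$, we show that a factor $p_1^{\rho-1+o(1)}$ is in general unavoidable, in a model that includes data-dependent tables and adaptive trees of any polynomial size.

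## 1 Introduction

Locality-Sensitive Hashing (LSH) reduces similarity search to the design of a single random hash function. Call two points *near* if their distance is at most $r_1$, and *far* if it is at least $r_2$. In the $(r_1,r_2)$-near neighbour problem we preprocess $n$ points. Given a query that is near one of them, we must return a point that is not far.

A distribution $H$ over hash functions is $(r_1,r_2,p_1,p_2)$-sensitive if near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. Write

$$\rho=\frac{\log 1/p_1}{\log 1/p_2},\qquad \kappa=\frac{\log n}{\log 1/p_2},\qquad \Gamma=p_1^{\rho-1}.$$

Indyk and Motwani [15] concatenate $\lceil\kappa\rceil$ hash values and get query time $\tilde O(n^\rho/p_1)$. The factor $1/p_1$ comes from rounding $\kappa$. Ahle [1] pointed out that it can be polynomial in $n$, and reduced it to $\Gamma$ with his High-Low tables. Two questions remain.

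The first concerns distance computations. High-Low tables may perform $n^\rho\Gamma$ of them, and small probabilities tend to make them expensive. For example, a nonzero Jaccard similarity between sets of size $s$ is at least $1/(2s)$, so a threshold $p_2$ is only meaningful when $s=\Omega(1/p_2)$. Charging $s$ for each comparison cancels the entire gain over $n^\rho/p_1$.

The second question is whether $\Gamma$ is needed at all.

Our upper bounds are shown below, with constants omitted and $\rho$ bounded away from 1. The time column charges one unit per hash evaluation or distance computation.

| | Hash evaluations | Distance computations | Time | Space |
|---|---|---|---|---|
| Christiani [7] | $\kappa^2/p_1$ | $n^\rho$ | $n^\rho/p_1$ | $n^{1+\rho}/p_1$ |
| Ahle [1] | $\kappa n^\rho\Gamma$ | $n^\rho\Gamma$ | $\kappa n^\rho\Gamma$ | $n^{1+\rho}\Gamma$ |
| Theorem 1, if $\Gamma\ge\log^2n$ | $\kappa^2/p_1$ | $1$ | $n^\rho\Gamma$ | $n^{1+\rho}\Gamma\frac{\log\log n}{\log n}$ |
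| Corollary 2, if $\log\frac1{p_1}\log\frac1{p_2}=o(\log n)$ | $\kappa^2/p_1$ | $1$ | $n^\rho$ | $n^{1+\rho+o(1)}$ |

For MinHash on sets of size $s$, where an evaluation or comparison costs $O(s)$, our running time is $O(n^\rho\Gamma+s\kappa^2/p_1)$. Take the example $p_1=n^{-1/4}$, $p_2=n^{-3/10}$ of [1], with $s=n^{1/3}$. The bounds of [7] and [1] become $n^{7/6}$ and $n^{29/24}$, and counting collisions of single hash values takes $\tilde O(np_2/p_1)=\tilde O(n^{19/20})$. Our bound is $O(n^{7/8})$.

The last row of the table removes $\Gamma$ from the query time. It is a trade-off: its $n^{o(1)}$ space overhead is larger than $\Gamma$.

We do not improve the exponents of [1] in the unit-cost model when the probabilities are polynomially small. We prove instead that both are optimal for *branching searches*. These are adaptive, data-dependent searches in which each branch is short and branches do not exchange information (Theorem 3). For fixed $\rho$, the resulting picture is:

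* If $\log 1/p_1=o(\sqrt{\log n})$, the factor $\Gamma$ can be removed from the query time.
* If $\log 1/p_1=\omega(\sqrt{\log n\log\log n})$, branching searches of polylogarithmic depth must pay $\Gamma^{1-o(1)}$ at the worst values of $\kappa$.

The algorithm rests on three ideas. Each point is stored under keys that differ slightly from its own, so that one lookup does the work of many. Independent copies of the structure vote on which candidates to examine. Finally, when most lookups find an empty bucket, we can afford to make the nonempty buckets slow to read, and so we compress them.

### 1.1 Related Work

The closest upper bounds are those of [1] and [7]. We borrow Christiani's way of building keys from two halves drawn from small pools of hash functions. It combines ideas of Andoni and Indyk [3] and of Dahlgaard, Knudsen and Thorup [9]. This accounts for our bound on hash evaluations and for the removal of the factor $\kappa$ from the time. Choosing the best integer key length is as in [2].

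Ranking candidates by collision counts is an established technique [12, 23]. Trading space for time by using several buckets per point is also well known [4, 16], and mirrors multi-probe LSH [17]. Our contribution is to obtain the bounds above for an arbitrary family, with explicit dependence on $p_1$ and $p_2$.

McCauley [18] used function inversion to save an LSH space factor $t$ at a cost of $\tilde O(t^3)$ in time. Dinur, Golovnev, Yan and Zhu [10] improved the cost per reported point. Our saving is only logarithmic, but it does not increase the asymptotic query time. It uses the cycle shortcuts of Hellman [14] and Munro et al. [20].

Data-dependent hashing improves the exponent $\rho$ itself in Euclidean and Hamming space [5]. That is a different question from ours. The lower bounds of [4, 6, 19, 21] also concern this exponent. O'Donnell, Wu and Zhou [21] discuss the rounding loss, but we know of no earlier proof that it is necessary when $p_2\ge1/n$. Our argument passes from communication to a univariate polynomial of low degree, in the spirit of Razborov [22].

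Ahle [1] asked whether adaptive trees can avoid the dependence on $1/p_1$. Theorem 3 shows that for small probabilities, trees of polylogarithmic depth cannot in general bring it substantially below $\Gamma$.

## 2 Preliminaries

Logarithms are base 2, and $[n]=\{1,\dots,n\}$. We assume $1/n\le p_2<p_1\le1/2$, since for larger $p_1$ the factor under study is at most 2. Thus $1\le\kappa\le\log n$, $p_2^{-\kappa}=n$ and $p_1^{-\kappa}=n^\rho$.

We use a word RAM with $\Theta(\log n)$-bit words, and a hash value fits in a word. As in [1], hash evaluations and distance computations take unit time, but we also count them separately. Space bounds exclude the data points and the sampled functions from $H$. Dictionaries take linear space and constant worst-case lookup time [11].

Classical LSH with keys of length $k$ uses $O(p_1^{-k})$ tables and retrieves $O(n(p_2/p_1)^k)$ far points in expectation. Our tables will divide the first quantity by a factor $G\ge1$ and leave the second unchanged. So consider

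$$w(k)=\max\{p_1^{-k}/G,\ n(p_2/p_1)^k\},\qquad k_0=\left\lfloor\frac{\log (nG)}{\log 1/p_2}\right\rfloor .$$

The maximum is attained by the second term at $k_0$ and by the first at $k_0+1$. Since $p_2^\rho=p_1$,

$$\min\{w(k_0),w(k_0+1)\}\le w(k_0)^\rho\, w(k_0+1)^{1-\rho}=n^\rho(Gp_1)^{\rho-1}. \tag{1}$$

For $G=1$ this is the quantity $n^\rho\Gamma$ of [1].

## 3 LSH with Tolerant Tables and Voting

The following is our main upper bound. The choice $G=1$ gives $j=0$ and $W=n^\rho\Gamma$, and directly strengthens the theorem of [1].

**Theorem 1.** *Let $H$ be $(r_1,r_2,p_1,p_2)$-sensitive and let $m=\lfloor\kappa/2\rfloor$. Choose $1\le G\le\min\{1/p_1,2^m\}$. Let $j\ge0$ be the least integer with $\binom{m+j}{j}\ge G$, and put $W=n^\rho(Gp_1)^{\rho-1}$. Then the $(r_1,r_2)$-near neighbour problem can be solved with:*

* *Query time: $O(W)$ in the worst case, including $O(\kappa^2/p_1)$ hash evaluations.*
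* *Space: $O\big(nWG(4\kappa/p_2)^j\big)$ words.*
* *Success probability: at least $0.99$.*

*The following improvements are available, separately or together.*

*(a) If $\rho\le1-\varepsilon$, a query needs only $O(1)$ distance computations. All implied constants then depend on $\varepsilon$.*

*(b) If $G=1$ and $\Gamma\ge\log^2n$, the space can be reduced to $O(nW\log\log n/\log n)$ words.*

**Proof.** Let $C=10^4$. By (1), we can choose $k\in\{k_0,k_0+1\}$ with $w(k)\le W$. Note that $W\ge n^\rho$ and $\lfloor\kappa\rfloor\le k\le\lfloor\kappa\rfloor+2$. Set

$$k_1=\lfloor k/2\rfloor,\qquad k_2=\lceil k/2\rceil,\qquad B=\binom{k_1+j}{j}\ge G,\qquad \sigma=\lceil k/p_2\rceil\le4\kappa/p_2 .$$

Since $\binom{m+i}{i}\ge2^i$ for $i\le m$, we have $j\le\lceil\log G\rceil\le\min\{m,\lceil\log 1/p_1\rceil\}$. In particular $j\le1/p_1$, so $(1-p_1)^j\ge1/4$. Also $(4\kappa/p_2)^j\le4^{\kappa j}n\le n^5$, so all structures below have polynomial size.

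*The tables.* A key has $k_1+j$ left positions and $k_2$ right positions. Each position has its own pool of $M=\lceil C(k+j)/p_1\rceil$ independent functions. Each function is a sample from $H$ composed with an independent universal hash into $[\sigma]$. Under such a function, near points agree with probability at least $p_1$, and far points with probability at most $p_2+1/\sigma\le p_2(1+1/k)$.

A *left half* selects one uniformly random function from each left pool, and a *right half* does the same on the right. Let

$$P_1=Bp_1^{k_1}(1-p_1)^j,\qquad P_2=p_1^{k_2}.$$

Both are binomial probabilities, and so are at most 1. Sample $L_1=\lceil C/P_1\rceil$ left halves and $L_2=\lceil C/P_2\rceil$ right halves independently. We build one table for each pair of halves. The number of tables is

$$L=L_1L_2=O(p_1^{-k}/B)=O(W).$$

In each table, a point $x$ is stored under every key that agrees with its own key in all right positions and in all but at most $j$ left positions. There are at most $B\sigma^j$ such keys. The total number of entries is therefore at most

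$$nLB\sigma^j=O(np_1^{-k}\sigma^j)=O(nWG\sigma^j).$$

A query looks up only its own key.

*Computing the keys.* We have $k_2\le\min\{\kappa,(\kappa+3)/2\}$. For $\kappa\ge2$ this follows from $k\le\lfloor\kappa\rfloor+2$. For $\kappa<2$ we have $G=1$, and so $k\le2$. Since $p_1\le1/2$, it follows that

$$\kappa(L_1+L_2)=O(\kappa p_1^{-k_2})=O(\kappa2^{-(\kappa-k_2)}n^\rho)=O(n^\rho). \tag{2}$$

The pools contain $O(\kappa^2/p_1)$ functions, which is also $O(p_1^{-\kappa})=O(n^\rho)$.

The query evaluates all functions in the pools. It then computes an $O(\log n)$-bit universal fingerprint of each half of its keys, in time $O(\kappa)$ per half. Tables are indexed by pairs of fingerprints, so each lookup takes constant time. Only $n^{O(1)}$ strings are fingerprinted, so we can make the probability of any fingerprint collision at most $1/C$. We add this to the failure probability and analyse the structure with exact keys.

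*What a query retrieves.* Fix a query and a near point $x^*$. A given left half has at most $j$ disagreements between them with probability at least $P_1$. A given right half has none with probability at least $P_2$. Applying Lemma 5 of the Appendix to each side, some table returns $x^*$ with probability at least $1-6/C$.

A far point is returned by a given table with probability at most $B(p_2(1+1/k))^k\le eBp_2^k$. The expected number of tables that return it is thus at most

$$\gamma:=eLBp_2^k=O\big((p_2/p_1)^k\big),\qquad\text{and}\qquad n\gamma=O(W).$$

*Voting.* Build $R$ independent copies of the structure, where $R=\lceil4/\varepsilon\rceil$ for (a) and $R=1$ otherwise. Let

$$N=2CR\,(n\gamma+L/\log^2n),\qquad K=\lceil Cn(4\gamma)^{R/2}\rceil .$$

The query locates its $RL$ buckets and adds up their stored sizes.

1. If the total exceeds $N$, it samples ten of the entries uniformly and independently, and computes their distances.
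2. Otherwise it reads all entries and finds the *winners*, the points returned by more than $R/2$ copies. It computes the distances to $K$ winners, or to all of them if there are fewer.

It returns any examined point that is not far. Votes are counted in an array of length $n$, whose touched cells are cleared afterwards. The total time is $O(W+N)=O(W)$.

By Markov's inequality, each of the following fails with at most the stated probability.

* The point $x^*$ is a winner ($12/C$).
* At most $N/2$ of the entries are far points ($1/C$).
* Fewer than $K$ winners are far ($1/C$). Here we use that, by independence of the copies, a far point wins with probability at most $2^R\gamma^{R/2}$.

Suppose all three hold. In case 1, each sample is a valid answer with probability at least $1/2$. In case 2, we examine either all winners, including $x^*$, or $K$ winners, one of which is not far. The total failure probability is at most $15/C+2^{-10}<0.01$.

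*Part (a).* Since $k\ge\lfloor\kappa\rfloor\ge\kappa/2$, we have $\gamma=O(n^{-(1-\rho)/2})=O(n^{-\varepsilon/2})$. As $R\ge4/\varepsilon$, this gives $K=O_\varepsilon(1)$.

*Part (b).* Here $j=0$, $k_0=\lfloor\kappa\rfloor$ and $n^\rho\le W/\log^2n$. If $k=k_0$, the space is already $O(np_1^{-k})=O(n^{1+\rho})$, which suffices.

If $k=k_0+1$, store the fingerprints of all halves for every data point. By (2) this takes $O(n^{1+\rho})$ words, and it gives the key of any data point in any table in constant time. Replace each table by the index of Lemma 6, which takes $O(n\log\log n)$ bits. This gives the claimed space.

The index reports bucket sizes in constant time, and each entry in time $O(\log^2n)$. It may also return *spurious* entries, whose key differs from that of the query, but at most $1/\log^2n$ per lookup in expectation. In case 2 we discard these by checking their keys. In case 1 we count them together with the far entries, for which the definition of $N$ leaves room. The success bound is therefore unchanged.

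Finally, $k>\kappa$ gives $n\gamma=O(n^\rho)$, and hence $N=O(W/\log^2n)$. Reading the entries still takes time $O(W)$. ∎

**Corollary 2.** *If $\log\frac1{p_1}\log\frac1{p_2}=o(\log n)$, then query time $O(n^\rho)$ is achievable with space $n^{1+\rho+o(1)}$. If $1/p_2\le(\log n)^{O(1)}$, the space is $\tilde O(n^{1+\rho})$.*

**Proof.** The hypothesis says that $\log1/p_1=o(\kappa)$. For large $n$ we may therefore take $G=1/p_1$, which gives $W=n^\rho$. The logarithm of the overhead $G(4\kappa/p_2)^j$ is

$$O\big(\log\tfrac1{p_1}\,(\log\tfrac1{p_2}+\log\log n)\big).$$

This is $o(\log n)$, because the hypothesis also gives $\log1/p_1=o(\sqrt{\log n})$. In the polylogarithmic case $m=\Omega(\log n/\log\log n)$, so $j=O(1)$. ∎

## 4 A Lower Bound for Small Probabilities

Let $q\in\Omega$ be the query and $X=(x_1,\dots,x_n)\in\Omega^n$ the data. A *branching search of depth $b$* is a distribution over binary trees of depth at most $b$. Internal nodes are of three kinds.

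* At a *query node*, an arbitrary Boolean function of $q$ selects the child to visit.
* At a *data node*, an arbitrary Boolean function of $X$ selects the child.
* At a *fork*, both children are visited.

Each leaf is blank or labelled by an index in $[n]$. The search succeeds if some visited leaf names a point that is not far from $q$.

For independent uniform $q$ and $X$, let $Q$ be the expected number of visited nodes. Let $S$ be the expected number of labelled leaves whose paths are consistent with $X$ at every data node. For a table or tree with explicit buckets, $S$ counts the stored references to points.

A probe into memory of polynomial size takes $O(\log n)$ query nodes for the address and $O(\log n)$ data nodes for the contents. So polylogarithmic depth allows arbitrary preprocessing, any polynomial space, and polylogarithmically many adaptive probes along each branch. This covers High-Low tables, asymmetric filters, the tolerant tables above, and trees whose shape adapts to the data. Discarding candidates, as voting does, cannot increase the success probability. Stopping at the first valid answer does not help either, since on the uniform inputs below all points are far except with probability $2^{-11b}$.

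The model does not let one branch use what another has read, and any description of a data-dependent hash function counts towards the depth. The theorem is therefore not a bound for unrestricted cell-probe algorithms.

**Theorem 3.** *Let $b\ge\max\{2,\log n\}$ be an integer. There is a Hamming space with an $(r_1,r_2,p_1,p_2)$-sensitive family for which the following holds. Suppose a branching search of depth $b$ succeeds with probability at least $1/2$ whenever a near point exists. Then for every integer $k\ge0$,*

$$\frac Qn\left(\frac{p_1}{p_2}\right)^k+\min\left\{Q,\frac Sn\right\}p_1^{k+1}\ \ge\ \frac{c}{(4b)^{3k+5}},$$

*where $c>0$ is an absolute constant.*

**Proof.** Let $\Omega=[\sigma]^d$, where $\sigma=\lceil12/p_2\rceil$ and $d=\lceil12b/p_2\rceil$. Put $r_i=(1-p_i)d$. Sampling a coordinate is then $(r_1,r_2,p_1,p_2)$-sensitive.

*The planted instance.* Let $\nu_{\theta,x}$ be the law of a string whose coordinates are independently copied from $x$ with probability $\theta$, and are otherwise uniform. In *experiment $\theta$* we draw $X$ and $I\in[n]$ uniformly, and then draw $q\sim\nu_{\theta,x_I}$.

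We use two Chernoff bounds for a binomial variable $Y$:

$$\Pr[Y\le \mathbb EY/2]\le e^{-\mathbb EY/8},\qquad \Pr[Y\ge t]\le2^{-t}\ \text{ for } t\ge6\,\mathbb EY.$$

Put $\lambda=2p_1$. In experiment $\lambda$, the point $x_I$ is near and all others are far, except with probability $e^{-3b}+n2^{-12b}\le1/8$. Hence

$$\Pr\nolimits_\lambda[\text{a leaf labelled $I$ is visited}]\ge3/8. \tag{3}$$

The left side is at most $S/n$, so $S/n\ge3/8$. Also $Q\ge1$. If $16b^2p_1>1$, the second term in the theorem is therefore already large enough. Assume from now on that $16b^2p_1\le1$, so that $\lambda\le1/4$.

We will construct a polynomial $\pi(\theta)$ that is tiny near 0, bounded on average over $[0,1/4]$, and at least $3/8$ at $\lambda$. The first two properties will limit how quickly it can grow.

*Marking.* Fix one tree. A node $v$ is visited exactly when $q\in A_v$ and $X\in B_v$, where $A_v$ and $B_v$ collect the query conditions and the data conditions on its path. Let $\alpha_v$ and $\beta_v$ be the uniform measures of these sets. For this tree, $Q=\sum_v\alpha_v\beta_v$. There are fewer than $2^{b+1}$ nodes.

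The search may visit many more than $Q$ nodes on a planted input. To control this, we stop following an index once its point becomes too well correlated with $A_v$. Let $\bar\nu_x=4\int_0^{1/4}\nu_{\theta,x}\,d\theta$, and call $x$ *heavy at $v$* if

$$\bar\nu_x(A_v)>n\alpha_v .$$

An index $i$ is *marked at $v$* if $x_i$ is heavy at $v$, or if $v$ is a leaf labelled $i$. Let $F_v(X)$ be the set of indices marked at $v$ but at no proper ancestor of $v$. Define

$$\pi(\theta)=\mathbb E_\theta\,\#\{v:\ v\text{ is visited and }I\in F_v(X)\}.$$

If a leaf labelled $I$ is visited, then some node on its path contributes to this count.

Since $\mathbb E_x\bar\nu_x(A_v)=\alpha_v$, a uniform point is heavy at $v$ with probability at most $1/n$. The probability that at least $3b$ data points are heavy at $v$ is thus at most $\binom n{3b}n^{-3b}\le1/(3b)!\le2^{1-3b}$. Consequently

$$\mu_v:=\mathbb E\big[\mathbf 1_{B_v}(X)\,|F_v(X)|\big]\le3b\,\beta_v+n2^{1-3b}. \tag{4}$$

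Summed over all nodes, the last term contributes at most $2^{2-b}\le1$.

*Small correlations.* By (4),

$$\pi(0)=\frac1n\sum_v\alpha_v\mu_v\le\frac{3bQ+1}{n}.$$

Let $\theta\le1/d$. If $q$ and $x_I$ agree in at most $p_2d$ coordinates, the likelihood ratio of experiment $\theta$ to experiment 0 is at most $(1+\theta\sigma)^{p_2d}\le e^{\sigma p_2}\le e^{13}$. Each coordinate agrees with probability at most $\theta+1/\sigma\le p_2/6$, so more agreements occur with probability at most $2^{-12b}$. Therefore

$$\pi(\theta)\le e^{13}\pi(0)+2^{b+1}2^{-12b}=O(bQ/n)\qquad\text{for }0\le\theta\le1/d. \tag{5}$$

*Large correlations.* Let $u(v)$ be the parent of $v$, taking the root to be its own parent. No point is heavy at the root. So if $I\in F_v(X)$, then $x_I$ is not heavy at $u(v)$, and

$$\bar\nu_{x_I}(A_v)\le\bar\nu_{x_I}(A_{u(v)})\le n\alpha_{u(v)}.$$

We have $\beta_v\le\beta_{u(v)}$, and each node occurs as $u(v)$ at most three times. With (4), this gives

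$$4\int_0^{1/4}\pi(\theta)\,d\theta\le\sum_v n\alpha_{u(v)}\frac{\mu_v}{n}\le9bQ+1. \tag{6}$$

*Low degree.* Let $g_v(x)=\Pr[X\in B_v,\ I\in F_v(X)\mid x_I=x]$, which lies in $[0,1]$. In $L^2(\Omega)$ with the uniform measure,

$$\pi(\theta)=\sum_v\langle g_v,T_\theta\mathbf 1_{A_v}\rangle,\qquad T_\theta=\big(E+\theta(\mathrm{Id}-E)\big)^{\otimes d},$$

where $E$ averages over one coordinate. Expanding the product gives $T_\theta=\sum_i\theta^i\Pi_i$, where the $\Pi_i$ are orthogonal projections onto mutually orthogonal subspaces. By Cauchy–Schwarz, $\sum_i|\langle g_v,\Pi_i\mathbf 1_{A_v}\rangle|\le1$. Hence

$$\pi(\theta)=\sum_ic_i\theta^i\qquad\text{with}\qquad\sum_i|c_i|\le2^{b+1}. \tag{7}$$

*Combining the bounds.* Now average $\pi$ over the random tree. This preserves (5), (6) and (7), and by (3) we have $\pi(\lambda)\ge3/8$.

Let $P(\theta)=\sum_{i\le b}c_i\theta^i$. By (7), on $[0,1/4]$ we have

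$$|P-\pi|\le2^{-b-1}\le\min\{1/n,1/8\}.$$

So $P(\lambda)\ge1/4$, and $|P|$ satisfies (5) and (6) up to constants. Apply Lemma 7 on $[0,1/d]$ and on $[0,1/4]$. Since $d\le13b/p_2$, for $i\le b$ we obtain

$$|c_i|\lambda^i\le O\!\left(\frac{b^3Q}{n}\right)\frac{(52b^3p_1/p_2)^i}{i!},\qquad |c_i|\lambda^i\le O(b^3Q)\,\frac{(16b^2p_1)^i}{i!}.$$

Use the first bound for $i\le k$ and the second for $i>k$. This gives

$$\frac14\le P(\lambda)\le O\big((4b)^{3k+5}\big)\left(\frac Qn\Big(\frac{p_1}{p_2}\Big)^k+Q\,p_1^{k+1}\right).$$

It remains to replace the second $Q$ by $S/n$. Repeat the argument, marking an index only at leaves labelled by it. Statements (4), (5) and (7) hold as before. In place of (6), for every $\theta$ we have

$$\pi(\theta)\le\frac1n\sum_{v\text{ labelled}}\beta_v,$$

and the right side averages to $S/n$ over the random tree. Since $S/n\ge3/8$, the truncation error is again absorbed, and the same calculation applies. ∎

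Taking $k=\lfloor\kappa\rfloor$ shows that

$$Q=\Omega\!\left(\frac{\min\{n(p_2/p_1)^k,\ p_1^{-k-1}\}}{(4b)^{3k+5}}\right).$$

The two terms in the minimum are the costs of rounding $\kappa$ down and up. For bounded $\kappa$ and polylogarithmic $b$, the bound is therefore tight up to logarithmic factors at every choice of parameters. At the worst choices it gives the following.

**Corollary 4.** *In Theorem 3, fix $\rho\in(0,1)$ and let $b=(\log n)^{O(1)}$. Let $k\ge1$ be an integer.*

1. *Suppose $\kappa=k+\rho$. If $\log\frac1{p_1}\log\frac1{p_2}=\omega(\log n\log\log n)$, then $Q\ge n^\rho\Gamma^{1-o(1)}$. If $k$ is fixed, then $Q=\tilde\Omega(n^\rho\Gamma)$.*
2. *Suppose $\kappa=k+\rho+\delta$, with $k$ and $\delta\in(0,1-\rho)$ fixed. Then $Q=\tilde O(n^\rho\Gamma)$ forces $S=\tilde\Omega(n^{1+\rho}\Gamma p_1^\delta)$.*

**Proof.** When $\kappa=k+\rho+\delta$, we have

$$n^\rho\Gamma=p_1^{-k-1-\delta},\qquad n(p_2/p_1)^k=p_1^{-k-1-\delta/\rho}.$$

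For $\delta=0$, Theorem 3 gives $Q\ge n^\rho\Gamma\,2^{-O(\kappa\log\log n)}$. The loss is polylogarithmic for fixed $k$, and it is $\Gamma^{o(1)}$ when $\kappa\log\log n=o(\log1/p_1)$. This proves part 1.

In part 2, the first term of Theorem 3 is $\tilde O(p_1^{\delta(1/\rho-1)})$, which is polynomially small. The second term must supply the inequality, so $S/n=\tilde\Omega(p_1^{-k-1})$. ∎

We leave open the $\log\log n$ gap between the ranges of Corollaries 2 and 4.

## References

1. T. D. Ahle. On the problem of $p_1^{-1}$ in locality-sensitive hashing. arXiv:2005.12065, 2020.
2. T. D. Ahle, M. Aumüller, R. Pagh. Parameter-free locality sensitive hashing for spherical range reporting. SODA 2017.
3. A. Andoni, P. Indyk. Efficient algorithms for substring near neighbor problem. SODA 2006.
4. A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
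5. A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.
6. A. Andoni, I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG 2016.
7. T. Christiani. Fast locality-sensitive hashing frameworks for approximate near neighbor search. SISAP 2019. arXiv:1708.07586.
8. D. Clark. *Compact Pat Trees*. PhD thesis, University of Waterloo, 1996.
9. S. Dahlgaard, M. B. T. Knudsen, M. Thorup. Fast similarity sketching. FOCS 2017.
10. I. Dinur, A. Golovnev, C. Yan, Y. Zhu. Function inversion reporting. arXiv:2611.13294, 2026.
11. M. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. J. ACM, 1984.
12. J. Gan, J. Feng, Q. Fang, W. Ng. Locality-sensitive hashing scheme based on dynamic collision counting. SIGMOD 2012.
13. T. Hagerup, T. Tholey. Efficient minimal perfect hashing in nearly minimal space. STACS 2001.
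14. M. Hellman. A cryptanalytic time-memory trade-off. IEEE Trans. Inf. Theory, 1980.
15. P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
16. M. Kapralov. Smooth tradeoffs between insert and query complexity in nearest neighbor search. PODS 2015.
17. Q. Lv, W. Josephson, Z. Wang, M. Charikar, K. Li. Multi-probe LSH: efficient indexing for high-dimensional similarity search. VLDB 2007.
18. S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. arXiv:2407.02468, 2024.
19. R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.
20. J. I. Munro, R. Raman, V. Raman, S. S. Rao. Succinct representations of permutations and functions. Theor. Comput. Sci., 2012.
21. R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Trans. Comput. Theory, 2014.
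22. A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.
23. Y. Wang, A. Shrivastava, J. Wang, J. Ryu. Randomized algorithms accelerated over CPU-GPU for ultra-high dimensional similarity search. SIGMOD 2018.

## Appendix

The first lemma extends the second moment calculation of [7, 9] from exact agreement to any increasing event. In Theorem 1, a bit records whether a pooled function agrees on the query and $x^*$.

**Lemma 5.** *Let $C\ge1$. Consider $t$ pools, each containing $M\ge Ct/p$ bits, where all bits are independently 1 with probability $p$. A selection takes one uniformly random bit from each pool. Let $\mathcal E\subseteq\{0,1\}^t$ be an increasing event that a selection satisfies with probability $P$. If $L\ge C/P$ selections are made independently from the same pools, then one of them satisfies $\mathcal E$ with probability at least $1-3/C$.*

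**Proof.** Suppose two selections use the same bit in exactly the pools of a set $J$. Conditioned on the shared bits, they are independent. The conditional probability of $\mathcal E$ is largest when all shared bits are 1, and it is then at most $P/p^{|J|}$. So both selections satisfy $\mathcal E$ with probability at most $P^2p^{-|J|}$.

Each pool belongs to $J$ independently with probability $1/M$. Thus

$$\mathbb E\,p^{-|J|}\le\Big(1+\frac1{pM}\Big)^t\le e^{1/C}.$$

The number $Z$ of successful selections has mean $LP\ge C$, and $\mathbb EZ^2\le LP+(LP)^2e^{1/C}$. Chebyshev's inequality gives $\Pr[Z=0]\le1/C+e^{1/C}-1\le3/C$. ∎

The next lemma uses two standard results. A set of at most $n$ keys from a universe of size $n^{O(1)}$ has a minimal perfect hash function with $O(n)$ bits and constant evaluation time [13]. A bit vector of length $n$ supports rank and select in constant time using $O(n)$ bits [8].

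**Lemma 6.** *Let $f:[n]\to[n^{O(1)}]$ be computable in constant time. There is a randomized index of $O(n\log\log n)$ bits that assigns a list $\Lambda(y)\subseteq[n]$ to every key $y$, such that:*

* *If $f^{-1}(y)\neq\emptyset$, then $\Lambda(y)=f^{-1}(y)$. Otherwise $\mathbb E|\Lambda(y)|\le1/\log^2n$.*
* *The length of $\Lambda(y)$ can be found in time $O(1)$, and any specified entry in time $O(\log^2n)$.*

**Proof.** Let $\ell=\lceil\log n\rceil$, and fix a minimal perfect hash function $\phi$ for the image of $f$. Sort the elements $x\in[n]$ by $(\phi(f(x)),x)$, and let $\tau(x)$ be the position of $x$. Each bucket occupies an interval of positions. A bit vector marking the starts of these intervals lets us locate them in constant time.

For each bucket of size at least $\ell$, store its full key, accessed by rank. For each smaller bucket, store a universal checksum of its key with $\lceil3\log\ell\rceil$ bits. Define $\Lambda(y)$ to be bucket $\phi(y)$ if that bucket exists and $y$ matches its key or checksum. Otherwise $\Lambda(y)$ is empty. A key outside the image then has expected list length at most $\ell\cdot\ell^{-3}$.

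Reading an entry amounts to evaluating $\tau^{-1}$. We first show how to evaluate $\tau$. Store $\tau^{-1}(i)$ for every multiple $i$ of $\ell$, and store $\tau(x)\bmod\ell$ for every $x$. Given $x$, compute $f(x)$ and locate its bucket. The bucket is sorted, so a binary search among its stored positions confines $\tau(x)$ to at most $\ell$ consecutive values. The residue determines which one it is. This takes time $O(\ell)$.

To invert $\tau$ we use shortcuts [14, 20]. On each cycle of $\tau$ longer than $\ell$, mark every $\ell$-th element, and store with each mark the previous mark on its cycle. There are at most $2n/\ell$ marks, so this takes $O(n)$ bits. Given $i$, iterate $\tau$ until the walk returns to $i$ or meets a mark. In the latter case, jump to the previous mark and walk forward to $i$. The element visited just before $i$ is $\tau^{-1}(i)$. This uses $O(\ell)$ evaluations of $\tau$.

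The checksums and residues take $O(n\log\ell)$ bits, and everything else takes $O(n)$ bits. ∎

The last lemma follows from A. A. Markov's inequality: a real polynomial $P$ of degree at most $b$ satisfies $\|P'\|\le(2b^2/a)\|P\|$, where $\|\cdot\|$ is the supremum norm on $[0,a]$.

**Lemma 7.** *Let $P(\theta)=\sum_{i\le b}c_i\theta^i$ with $b\ge1$, and suppose $\frac1a\int_0^a|P|\le V$. Then*

$$|c_i|\le4b^2V\,\frac{(2b^2/a)^i}{i!}.$$

**Proof.** Let $|P|$ attain its maximum on $[0,a]$ at $\theta_0$. There is an interval of length $a/(2b^2)$ inside $[0,a]$ with $\theta_0$ as an endpoint. On that interval, Markov's inequality gives

$$|P(\theta)|\ge\|P\|\,\big(1-2b^2|\theta-\theta_0|/a\big).$$

Integrating shows that $\|P\|\le4b^2V$. Applying Markov's inequality $i$ times then gives $i!\,|c_i|=|P^{(i)}(0)|\le(2b^2/a)^i\|P\|$. ∎
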